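# A Short Proof of Convergence for a Linear Continuous Transportation Problem

Claude

*Autonomous unpublished manuscript*

Andjel, Lopes, and Martinez showed that the largest mass which can be moved within a distance $D>0$, between two integrable densities in the plane, is the common limit of two linear programs on a grid. We give a short, self-contained proof. A minimum cut shows that the two programs differ by at most a tail of the first density plus the mass of a thin shell around a union of discs. When the first density has bounded support and the second is bounded, the error is at most proportional to the mesh size.

## 1. Introduction

The following model of earth moving was studied in [1]. Fix $D>0$ and nonnegative functions $\varphi,\psi\in L^1(\mathbb R^2)$, which describe the soil available and the room to deposit it. Call a nonnegative $f\in L^1(\mathbb R^2\times\mathbb R^2)$ *admissible* if, for all $x,y\in\mathbb R^2$,

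$$f(x,y)=0\qquad\text{when }\|x-y\|_2>D, \tag{1}$$

$$\int f(x,y')\,dy'\le\varphi(x),\qquad \int f(x',y)\,dx'\le\psi(y). \tag{2}$$

The quantity of interest is the supremum $z$ of $\iint f$ over admissible $f$.

The theorem of [1] encloses $z$ between the values of two discrete problems and asserts that both converge to $z$. The enclosure is easy, and we obtain it by the same constructions as [1]. The difficulty is the convergence. The only earlier proof we know, that of [1], transfers a solution to a second, contracted grid and trims it to fit the new capacities. It controls the loss by the continuity of dilations in $L^1$, which rests on approximation by continuous functions, and ends by comparing upper and lower limits.

Here we stay on one grid and bound the gap directly: a single cut, chosen for the smaller problem, also serves for the larger one. No solution is transferred and no density is approximated. Convergence then follows because an integrable function has small tails and small integrals over sets of small area.

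Both of our lemmas are classical, and each is proved below in a few lines. The first is the max-flow min-cut argument of Ford and Fulkerson [2]. The second is a special case of Kneser's inequality for parallel sets [4] (see also [6]). The closest work in method is that of Jog [3]. He estimates shells around parallel sets by means of Voronoi regions and Kneser's inequality, and applies this to the statistical estimation of a transport cost with a distance threshold, for Gaussian-smoothed measures. The link between that cost and parallel sets is Strassen's duality theorem (see [5]). Our contribution is to use a finite version of these ideas to prove the theorem of [1].

We write $|E|$ for the area of a measurable set $E\subset\mathbb R^2$, $E^c$ for its complement, and

$$\mu(E)=\int_E\varphi,\qquad \nu(E)=\int_E\psi .$$

For a finite set $A\subset\mathbb R^2$, $A_r$ is the union of the closed discs of radius $r$ centered at the points of $A$.

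## 2. Main Results

Given $\delta>0$, the letters $P,Q$ range over the squares $[i\delta,(i+1)\delta)\times[j\delta,(j+1)\delta)$, $i,j\in\mathbb Z$. Let $\underline d(P,Q)$ and $\bar d(P,Q)$ be the infimum and the supremum of $\|x-y\|_2$ over $x\in P$, $y\in Q$. Problem (P1) is to maximize the total $\sum_{P,Q}\xi_{PQ}$ over arrays $\xi\ge0$ such that

$$\xi_{PQ}=0\qquad\text{when }\underline d(P,Q)>D, \tag{3}$$

$$\sum_Q\xi_{PQ}\le\mu(P)\qquad\text{for every source }P, \tag{4}$$

$$\sum_P\xi_{PQ}\le\nu(Q)\qquad\text{for every destination }Q. \tag{5}$$

Problem (P2) has $\bar d$ in place of $\underline d$. As in [1], $\underline z(\delta)$ is the value of (P1) and $\bar z(\delta)$ that of (P2). Both are at most $\mu(\mathbb R^2)<\infty$.

**Theorem 1** (Andjel, Lopes, and Martinez). *Let $D>0$ and let $\varphi,\psi\in L^1(\mathbb R^2)$ be nonnegative. Then $\bar z(\delta)\le z\le\underline z(\delta)$ for every $\delta>0$, and both $\bar z(\delta)$ and $\underline z(\delta)$ tend to $z$ as $\delta\downarrow0$.*

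The hypothesis $D>0$ is tacit in [1] and cannot be dropped: if $D=0$ and $\varphi=\psi$, then $z=0$ while $\underline z(\delta)=\mu(\mathbb R^2)$.

We begin with the two lemmas. For a set $\mathcal U$ of squares, let $N(\mathcal U)$ be the set of squares $Q$ with $\bar d(P,Q)\le D$ for some $P\in\mathcal U$.

**Lemma 1.** *Every finite set $\mathcal W$ of squares has a subset $\mathcal U$ such that*

$$\bar z(\delta)\ge\sum_{P\in\mathcal W\setminus\mathcal U}\mu(P)+\sum_{Q\in N(\mathcal U)}\nu(Q).$$

*Proof.* Among the feasible arrays of (P2) that use only sources in $\mathcal W$, take $\xi$ with the largest total. It exists because only finitely many bounded variables are involved. Call a source or destination *full* if equality holds for it in (4) or (5), respectively. Regard the sources $P\in\mathcal W$ and the destinations $Q$ as distinct vertices. Draw an arrow $P\to Q$ when $\bar d(P,Q)\le D$, and an arrow $Q\to P$ when $\xi_{PQ}>0$. Let $\mathcal U$ consist of the sources that are not full, together with all sources reachable from them.

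The sources in $\mathcal W\setminus\mathcal U$ are full. So is each $Q\in N(\mathcal U)$: otherwise we could increase the total by alternately adding and subtracting a small amount along a simple path to $Q$ from a source that is not full. Finally, if $\xi_{PQ}>0$, then $P\in\mathcal U$ exactly when $Q\in N(\mathcal U)$. Hence the total of $\xi$ equals the right-hand side above. ∎

**Lemma 2.** *If $A\subset\mathbb R^2$ is finite and $0<r\le s$, then $|A_r|\ge(r/s)^2|A_s|$.*

*Proof.* For $a\in A$, let $V_a$ be the set of points having $a$ as a nearest point of $A$. This set is convex and contains $a$, so the homothety with center $a$ and ratio $r/s$ maps $V_a\cap A_s$ into $V_a\cap A_r$. Thus $|V_a\cap A_r|\ge(r/s)^2|V_a\cap A_s|$. The sets $V_a$ cover $A_s$ and overlap only along lines, so we may sum over $a$. ∎

*Proof of Theorem 1.* If $f$ is admissible, then $\xi_{PQ}=\iint_{P\times Q}f$ is feasible for (P1) and has total $\iint f$. Hence $z\le\underline z(\delta)$. If $\xi$ is feasible for (P2), put

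$$f(x,y)=\xi_{PQ}\,\frac{\varphi(x)\psi(y)}{\mu(P)\nu(Q)}\qquad(x\in P,\ y\in Q),$$

with $f=0$ where the denominator vanishes (there $\xi_{PQ}=0$). Then $f$ satisfies (1), conditions (4) and (5) give (2), and $\iint f=\sum\xi_{PQ}$. Hence $\bar z(\delta)\le z$.

It remains to show that $\underline z(\delta)-\bar z(\delta)\to0$. Put $h=3\delta$ and assume $h<D$. Since each square has diameter less than $h/2$,

$$\bar d(P,Q)-h\le\|x-y\|_2\le\underline d(P,Q)+h\qquad(x\in P,\ y\in Q). \tag{6}$$

Let $B$ be a closed disc of radius $R$. Apply Lemma 1 to the set $\mathcal W$ of squares that meet $B$. Form a set $A\subset B$ by choosing one point of $P\cap B$ for each $P\in\mathcal U$, and put $m=\sum_{P\in\mathcal W\setminus\mathcal U}\mu(P)$.

By (6), every square that meets $A_{D-h}$ belongs to $N(\mathcal U)$. Therefore

$$\bar z(\delta)\ge m+\nu(A_{D-h}).$$

In (P1), the sources outside $\mathcal U$ send at most $m+\mu(B^c)$. By (6) again, the sources in $\mathcal U$ can send only to squares contained in $A_{D+h}$. Therefore

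$$\underline z(\delta)\le m+\mu(B^c)+\nu(A_{D+h}).$$

Subtracting, we obtain

$$\underline z(\delta)-\bar z(\delta)\le\mu(B^c)+\nu(S),\qquad S=A_{D+h}\setminus A_{D-h}. \tag{7}$$

As $A_{D+h}$ lies in a disc of radius $R+D+h$, Lemma 2 gives

$$|S|\le\left(1-\frac{(D-h)^2}{(D+h)^2}\right)\pi(R+D+h)^2=4\pi Dh\left(1+\frac R{D+h}\right)^2\le\frac{12\pi(R+D)^2}{D}\,\delta. \tag{8}$$

Given $\varepsilon>0$, fix $B$ so that $\mu(B^c)<\varepsilon$. By (8) and the absolute continuity of the integral of $\psi$, we have $\nu(S)<\varepsilon$ for all small $\delta$. The gap in (7) is then less than $2\varepsilon$. ∎

## 3. Numerical Error

For soil taken from a bounded region and deposited to a bounded depth, the same proof tells us in advance how fine a grid is sufficient.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\varphi$ vanishes outside a disc of radius $R$ and that $\psi\le M$. Then, for $0<\delta<D/3$,*

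$$\underline z(\delta)-\bar z(\delta)\le\frac{12\pi M(R+D)^2}{D}\,\delta .$$

*Proof.* Take $B$ in (7) to be the closure of that disc, and use $\nu(S)\le M|S|$ together with (8). ∎

The constant is crude, but the order in $\delta$ is the best possible. Let $D=1$ and $\delta=1/n$, and let $\varphi$ and $\psi$ be the indicator functions of $[0,1)\times[0,1)$ and $[1,2)\times[0,1)$. In (P1) each square may send all its mass to its translate by $(1,0)$, so $\underline z(\delta)=1$. In (P2) the squares in $[0,\delta)\times[0,1)$ can send nothing, so $\bar z(\delta)\le1-\delta$.
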